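# The Price of Independence in Chain Editing

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain editing ranks both sides of a bipartite tournament by changing as few results as possible until the players' sets of victories are nested. Singleton and Booth showed that this is incompatible with *independence of irrelevant matches* (IIM). We determine exactly how closely a deterministic operator satisfying IIM can approximate it, charging a pair of rankings the least number of changes needed to make the results consistent with both.

If the operator also treats the two sides alike (*duality*), the best worst-case ratio is $2+\sqrt2$, and counting victories attains it. Without duality the best ratio is $2$. With both duality and chain-definability, no finite ratio is possible. When adding a victory costs $\lambda\ge1$ times as much as deleting one, as under asymmetric noise, the two constants become $1+\lambda+\sqrt{\lambda^2+\lambda}$ and $1+\lambda$. The lower bounds assume neither anonymity nor any limit on computation. The same method shows that, for round-robin tournaments, no deterministic rule satisfying IIM approximates the minimum number of upsets within a factor below $5$.

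## 1 Introduction

A *bipartite tournament* records a win or a loss for every pairing of a player from a set $A$ with a player from a set $B$. In the standard example $A$ is a class of students, $B$ is a set of exam questions, and we wish to rank the students by ability and the questions by difficulty. If the sets of questions solved by the students are nested, both rankings are evident. Otherwise one can look for the nearest nested table of results. This is *chain editing*, proposed for ranking by Jiao, Ravi and Gatterbauer [8].

Singleton and Booth [12] proved that chain editing gives the maximum likelihood rankings under symmetric noise. They also proved that it violates *independence of irrelevant matches* (**IIM**): which of two students comes first can depend on the script of a third. They restored compatibility with this axiom by dropping minimality altogether, and left open how far the resulting rankings are from optimal.

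An examiner who must justify each comparison from the two scripts concerned cannot give up **IIM**. The obvious option is to count correct answers, but it is far from the only one. The examiner could weight the questions, compare scripts lexicographically, or use any other ordering of the possible scripts. We ask how well the best independent method can fit the results.

**Contribution.** We find the optimal approximation ratio for every set of axioms that contains **IIM** and is drawn from the five axioms of [12] and chain-definability (Theorem 1). The central case has independence on both sides. There, for ordinary chain editing, counting victories has ratio exactly $2+\sqrt2\approx3.41$, and no deterministic operator does better.

The lower bound combines an explicit family of tournaments with a rigidity theorem. After a random relabelling of the $n$ opponents, any independent operator of finite ratio almost always agrees with the count on two players whose counts differ by much more than $\sqrt n$. The argument carries over to round-robin tournaments, where it extends the lower bound of $5$ for the points system [4] to all deterministic independent rules.

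**Paper outline.** Section 2 gives the definitions and the main theorem. Section 3 analyses counting, and Section 4 passes to arbitrary independent operators. Section 5 treats round-robin tournaments. Sections 6 and 7 discuss related work and open questions. Three proofs are deferred to the appendix.

## 2 Preliminaries

### 2.1 Tournaments and Axioms

We use the framework of [12]. A *tournament* is an $m\times n$ binary matrix $K$ with rows $A=[m]$ and columns $B=[n]$. We identify it with its set of $1$-cells. Write $K(a)=\{b:K_{ab}=1\}$ for the *wins* of $a$, and $K^{-1}(b)=\{a:K_{ab}=1\}$ for the *losses* of $b$. In a *chain tournament* the sets $K(a)$ are nested, or equivalently the sets $K^{-1}(b)$ are.

An *operator* $\varphi$ is a function assigning to each $K$ total preorders $\preceq_K$ on $A$ and $\sqsubseteq_K$ on $B$, with stronger players placed higher. Their strict parts are $\prec_K$ and $\sqsubset_K$, and their equivalence classes are called *ranks*. The operator $\varphi_{\rm count}$ is given by
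$$a\preceq_K a'\iff |K(a)|\le|K(a')|,\qquad b\sqsubseteq_K b'\iff|K^{-1}(b)|\ge|K^{-1}(b')|.$$

The axioms are as follows, where $a\neq a'$.

- **IIM.** For tournaments of a given size, the comparison of $a$ and $a'$ depends only on $K(a)$ and $K(a')$.
- **dual.** The ranking of $B$ in $K$ is the ranking of the rows in $\mathbf 1-K^\top$.
- **anon.** Relabelling rows and columns relabels the ranking of $A$ accordingly.
- **mon.** $K(a)\subseteq K(a')$ implies $a\preceq_K a'$.
- **pos-resp.** If $a\preceq_K a'$, then one extra win for $a'$ puts $a'$ strictly above $a$.
- **chain-def.** For each $K$ there is a chain tournament $D$ such that $a\preceq_K a'$ iff $D(a)\subseteq D(a')$, and $b\sqsubseteq_K b'$ iff $D^{-1}(b)\supseteq D^{-1}(b')$.

Only **dual** and **chain-def** constrain the ranking of $B$. Under **IIM** and **dual**, the comparison of two columns depends on those columns alone. This is the only consequence of **dual** that our lower bounds use. The operator $\varphi_{\rm count}$ satisfies the first five axioms.

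### 2.2 Approximation Ratios

Fix a real $\lambda\ge1$. The cost of editing $K$ into $D$ is
$$d(K,D)=|K\setminus D|+\lambda\,|D\setminus K|,$$
and $\mathrm{opt}(K)$ is its minimum over chain tournaments $D$. Ordinary chain editing is the case $\lambda=1$. Checking one cell at a time gives
$$d(K,D)\le d(K,C)+d(C,D),\qquad d(C,D)\le\lambda\, d(D,C).\tag{1}$$

The parameter $\lambda$ comes from the noise model of [12], in which a chain tournament is observed with false positive rate $\alpha_+$ and false negative rate $\alpha_-$. Suppose $\alpha_+\ge\alpha_->0$ and $\alpha_++\alpha_-<1$. The negative log-likelihood of $D$ is then an increasing affine function of $d(K,D)$, with
$$\lambda=\log\tfrac{1-\alpha_+}{\alpha_-}\Big/\log\tfrac{1-\alpha_-}{\alpha_+}.$$
The case $\alpha_+<\alpha_-$ is obtained by exchanging $0$ and $1$.

**Definition 1.** A tournament $D$ *respects* $\preceq$ if $a\preceq a'$ implies $D(a)\subseteq D(a')$. It *respects* $\sqsubseteq$ if $b\sqsubseteq b'$ implies $D^{-1}(b)\supseteq D^{-1}(b')$. The *loss* of $\varphi$ on $K$ is
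$$\ell_\varphi(K)=\min\{d(K,D): D\text{ respects }\preceq_K\text{ and }\sqsubseteq_K\}.$$
The *ratio* of $\varphi$ is the least $\rho\ge 1$ such that $\ell_\varphi(K)\le\rho\cdot\mathrm{opt}(K)$ for all $K$. It is infinite if there is no such $\rho$.

Any $D$ respecting a total preorder is a chain tournament. The loss therefore measures the best explanation of $K$ that is consistent with the rankings. For a chain-definable operator one could instead charge the cost of the defining chain tournament. That charge is at least the loss, so our lower bounds apply to it too.

Throughout, put
$$\kappa=\tfrac12\Big(\lambda+\sqrt{\lambda^2+\lambda}\Big),\qquad\text{so that}\qquad\kappa>\lambda\quad\text{and}\quad4\kappa^2=\lambda(4\kappa+1).\tag{2}$$

**Theorem 1.** *Let $\mathcal S$ be a subset of the six axioms above that contains **IIM**.*

1. *If $\mathcal S$ omits **dual**, the least ratio of an operator satisfying $\mathcal S$ is $1+\lambda$.*
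2. *If $\mathcal S$ contains **dual** but not **chain-def**, the least ratio is $1+2\kappa=1+\lambda+\sqrt{\lambda^2+\lambda}$, and $\varphi_{\rm count}$ attains it.*
3. *If $\mathcal S$ contains **dual** and **chain-def**, no operator satisfying $\mathcal S$ has finite ratio.*

Even natural operators need not have finite ratio.

**Example 1.** The interleaving operator $\varphi_{\rm CI}$ of [12] works in rounds. Each round simultaneously removes the rows with most wins and the columns with fewest losses in what remains, and earlier removal means higher rank. Widen the **pos-resp** counterexample of [12] to the $4\times(n+1)$ tournament
$$K=\begin{bmatrix}1&\cdots&1&1\\1&\cdots&1&0\\0&\cdots&0&1\\0&\cdots&0&1\end{bmatrix}.$$
One addition makes $K$ a chain tournament, so $\mathrm{opt}(K)\le\lambda$. The first round removes row 1 and the first $n$ columns. The second removes rows 3 and 4. Thus $2\prec_K3$, which forces a change in each of the first $n$ columns. The ratio of $\varphi_{\rm CI}$ is infinite.

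## 3 Ranking by Counting

### 3.1 Upper Bounds

It is cheap to make an optimal chain tournament agree with the counts on one side.

**Lemma 1.** *Let $C$ be a chain tournament with $d(K,C)=\mathrm{opt}(K)$. There are chain tournaments $H$ and $G$ with $d(H,C)\le\mathrm{opt}(K)$ and $d(G,C)\le\mathrm{opt}(K)$ such that*
$$H(a)\subseteq H(a')\iff|K(a)|\le|K(a')|,$$
$$G^{-1}(b)\subseteq G^{-1}(b')\iff|K^{-1}(b)|\le|K^{-1}(b')|.$$

*Proof.* Order $B$ so that every $C(a)$ is an initial segment. Let $H(a)$ be the initial segment of length $|K(a)|$. Then
$$|H(a)\setminus C(a)|=\max\{0,|K(a)|-|C(a)|\}\le|K(a)\setminus C(a)|,$$
and likewise $|C(a)\setminus H(a)|\le|C(a)\setminus K(a)|$. Summing over $a$ gives $d(H,C)\le d(K,C)$. The same construction on columns gives $G$. ∎

**Proposition 1.** *Some operator satisfying **IIM**, **anon**, **mon**, **pos-resp** and **chain-def** has ratio at most $1+\lambda$.*

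*Proof.* For each $K$ fix $C$ and $H$ as in Lemma 1, and output the two rankings defined by $H$. This gives **chain-def**. The ranking of $A$ is that of $\varphi_{\rm count}$, which gives the other four axioms. By (1), the loss is at most
$$d(K,H)\le d(K,C)+\lambda\,d(H,C)\le(1+\lambda)\,\mathrm{opt}(K).\qquad∎$$

To follow the counts on both sides we must merge $G$ and $H$ into a single tournament.

**Lemma 2.** *Let $\preceq$ and $\sqsubseteq$ be total preorders on $A$ and $B$. Let $C,G,H$ be tournaments such that $H$ respects $\preceq$ and $G$ respects $\sqsubseteq$. Then some $D$ respects both preorders and satisfies*
$$d(C,D)\le\kappa\,\big(d(G,C)+d(H,C)\big).$$

The proof is in Appendix A.1. It replaces each row of $H$ by its isotonic regression along $\sqsubseteq$, and then rounds all rows at one random threshold.

**Proposition 2.** *The ratio of $\varphi_{\rm count}$ is at most $1+2\kappa$.*

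*Proof.* Apply Lemma 2 to the rankings of $\varphi_{\rm count}$ and the tournaments of Lemma 1. By (1),
$$d(K,D)\le d(K,C)+d(C,D)\le(1+2\kappa)\,\mathrm{opt}(K).\qquad∎$$

A tournament respecting both rankings gives each rank of $A$ an initial segment of the ranks of $B$, and these segments increase with the rank. Dynamic programming finds the best choice in $O(mn)$ arithmetic operations. For $\lambda=1$, Proposition 2 thus gives a linear-time $(2+\sqrt2)$-approximation for chain editing.

### 3.2 Tournaments that Mislead the Count

The lower bounds need examples that do not rely on ties. Call $D$ *row-ordered* for $K$ if
$$|K(a)|<|K(a')|\implies D(a)\subseteq D(a'),$$
and *column-ordered* for $K$ if
$$|K^{-1}(b)|<|K^{-1}(b')|\implies D^{-1}(b)\subseteq D^{-1}(b').$$
Let $L_1(K)$ be the minimum of $d(K,D)$ over row-ordered $D$. Let $L_2(K)$ be the minimum over $D$ with both properties.

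**Lemma 3.** *If $L_1(K)\le\rho\cdot\mathrm{opt}(K)$ for all $K$, then $\rho\ge1+\lambda$.*

*Proof.* Split $B$ into sets $R,S,W$ of sizes $p,p+1,2$. Take $\lceil\lambda\rceil$ rows equal to $R$, one row $a$ equal to $S$, and one row $a'$ equal to $R\cup W$. Emptying row $a$ shows that $\mathrm{opt}(K)\le p+1$.

Let $D$ be row-ordered. In a column of $R$, either $a$ gains a win or all $\lceil\lambda\rceil$ lower rows lose one. This costs at least $\lambda$. In a column of $S$, either $a$ loses a win or $a'$ gains one. This costs at least $1$. Hence $L_1(K)\ge\lambda p+p+1$. Let $p\to\infty$. ∎

For two sides we arrange for almost every stray result to do damage three times. It distorts a row count in one part of the ranking, it distorts a column count in another part, and it must still be paid for itself.

**Lemma 4.** *If $L_2(K)\le\rho\cdot\mathrm{opt}(K)$ for all $K$, then $\rho\ge1+2\kappa$.*

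*Proof.* Take an integer $p$ large enough that $q=\lceil p/(2\kappa)\rceil\ge2$, and put $s=p+q$. By (2),
$$\lambda(2pq+q^2)\ge p^2.\tag{3}$$

*Construction.* For $1\le i\le T$, take disjoint blocks of rows $A_i=P_i\cup Q_i$ and of columns $B_i=R_i\cup S_i$, with $|P_i|=|R_i|=p$ and $|Q_i|=|S_i|=q$. Define the chain tournament
$$C=\bigcup_{j<i}(A_i\times B_j)\ \cup\ \bigcup_i(P_i\times R_i).$$
List $Q_1,\dots,Q_T$ consecutively as $u_1,\dots,u_{qT}$, and $S_1,\dots,S_T$ as $v_1,\dots,v_{qT}$. Put
$$E=\{(u_x,v_y):2q\le y-x\le2q+p\},\qquad K=C\cup E.$$
Every cell of $E$ lies in some $A_i\times B_j$ with $j\ge i+2$. Each row and each column contains at most $p+1<s$ cells of $E$. In particular,
$$\mathrm{opt}(K)\le|E|\le Tq(p+1).$$

The counts in $K$ are
$$|K(a)|=(i-1)s+\begin{cases}p,&a\in P_i,\\|E(a)|,&a\in Q_i,\end{cases}
\qquad
|K^{-1}(b)|=(T-j)s+\begin{cases}p,&b\in R_j,\\|E^{-1}(b)|,&b\in S_j.\end{cases}$$

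Call $i$ *full* if every row of $Q_i$ and every column of $S_i$ contains exactly $p+1$ cells of $E$. Only the last $2q+p$ of the $u_x$ and the first $2q+p$ of the $v_y$ fall short. So at least $T-4q-2p$ indices are full.

Now let $D$ be row-ordered and column-ordered for $K$.

*Cost outside the diagonal blocks $A_i\times B_i$.* Consider $a\in Q_i$. If $D(a)$ is disjoint from $E(a)$, deleting these cells costs $|E(a)|$. Otherwise $D(a)$ contains some $b\in B_j$ with $j\ge i+2$. Every column of $B_{i+1}$ has more losses than $b$, so $B_{i+1}\subseteq D(a)$. As $K(a)$ is disjoint from $B_{i+1}$, this costs $\lambda s\ge|E(a)|$. The total cost outside the diagonal blocks is therefore at least $|E|$.

*Cost inside a full diagonal block.* Here the rows of $Q_i$ have more wins than those of $P_i$, and the columns of $S_i$ have more losses than those of $R_i$. If $D$ contains a cell $(a,b)\in P_i\times R_i$, it must therefore contain $Q_i\times\{b\}$, $\{a\}\times S_i$ and $Q_i\times S_i$. None of those cells belongs to $K$.

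Suppose $D$ contains $zp^2$ cells of $P_i\times R_i$, where $0\le z\le 1$. These cells meet at least $zp$ rows and at least $zp$ columns. By (3), the block costs at least
$$(1-z)p^2+\lambda z(2pq+q^2)\ge p^2.$$

*Conclusion.* We have shown that $L_2(K)\ge|E|+(T-4q-2p)p^2$. Since $L_2(K)\le\rho|E|$,
$$\rho\ge1+\frac{(T-4q-2p)\,p^2}{Tq(p+1)}.$$
Let $T\to\infty$, and then $p\to\infty$. ∎

## 4 Independent Operators

An operator could be designed to do well on the tournaments of Section 3.2. We show that an independent operator of finite ratio cannot do well on all their enlarged and relabelled copies.

### 4.1 Independence Forces Counting

**Lemma 5.** *Let $\varphi$ satisfy **IIM** and have finite ratio $\rho$. Then*
$$|K(a')\setminus K(a)|>\rho\,|K(a)\setminus K(a')|\implies a\prec_K a'.$$
*If $\varphi$ also satisfies **dual**, then*
$$|K^{-1}(b')\setminus K^{-1}(b)|>\rho\,|K^{-1}(b)\setminus K^{-1}(b')|\implies b'\sqsubset_K b.$$

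*Proof.* By **IIM** we may assume that all other rows are empty. Then $\mathrm{opt}(K)\le|K(a)\setminus K(a')|$. If $a'\preceq_K a$, every $D$ respecting the ranking has $D(a')\subseteq D(a)$. It must then differ from $K$ in each column of $K(a')\setminus K(a)$, which contradicts the ratio. The proof for columns is the same. ∎

Lemma 5 applies only to rows that are nearly nested. Concentration of measure extends it to typical rows, by means of the following lemma, proved in Appendix A.2.

**Lemma 6.** *Let $U$ be a set of size $N$, let $\gamma\ge1$, and let $F,F':2^U\to\mathbb Z$ satisfy*
$$|S'\setminus S|>\gamma\,(|S\setminus S'|+1)\implies F(S)<F'(S').\tag{4}$$
*Let $X$ be a uniform $k$-subset and $Y$ a uniform $l$-subset of $U$, with any joint distribution. If $0<\varepsilon<1$ and $l-k>\gamma(\varepsilon^{-3/2}\sqrt N+1)$, then*
$$\Pr[F(X)\ge F'(Y)]<2\varepsilon.$$

**Theorem 2.** *Let $\varphi$ satisfy **IIM** and have finite ratio $\rho$. Let $K$ be $m\times n$ with $m\ge3$, let $0<\varepsilon<1$, and suppose*
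$$|K(a')|-|K(a)|>\rho\,(\varepsilon^{-3/2}\sqrt n+1).$$
*After a uniformly random permutation of the columns, $\varphi$ ranks $a'$ strictly above $a$ with probability greater than $1-2\varepsilon$.*

*If $\varphi$ also satisfies **dual**, the statement holds with the roles of rows and columns exchanged, the column with more losses being ranked lower.*

*Proof.* Fix a third row $c$ as a yardstick. For $S\subseteq B$, let $F(S)$ be the number of sets $Z\subseteq B$ such that $c\prec a$ when rows $a$ and $c$ equal $S$ and $Z$. This is well defined by **IIM**. Define $F'$ in the same way with $a'$ in place of $a$.

Let rows $a$ and $a'$ equal $S$ and $S'$. Their comparison does not change as row $c$ varies. If $a'\preceq a$, then by transitivity every $Z$ counted by $F'(S')$ is counted by $F(S)$. Thus
$$a'\preceq a\implies F(S)\ge F'(S').\tag{5}$$

Next we verify (4) with $\gamma=\rho$. Suppose $|S'\setminus S|>\rho(|S\setminus S'|+1)$. Choose $x\in S'\setminus S$ and set row $c$ to $Z=S\cup\{x\}$. Then $S\subsetneq Z$ and $|S'\setminus Z|>\rho|Z\setminus S'|$, so Lemma 5 gives $a\prec c\prec a'$. In particular $a\prec a'$, so every set counted by $F(S)$ is counted by $F'(S')$. The set $Z$ is counted only by the latter. Hence $F(S)<F'(S')$.

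After the random permutation, rows $a$ and $a'$ are uniform subsets of their respective sizes. Lemma 6 and (5) give the claim. The argument used only independence, transitivity and Lemma 5, so under **dual** it applies equally to columns. ∎

### 4.2 Lower Bounds

**Proposition 3.** *Let $\varphi$ satisfy **IIM** and have finite ratio $\rho$. Then $L_1(K)\le\rho\cdot\mathrm{opt}(K)$ for all $K$. If $\varphi$ also satisfies **dual**, then $L_2(K)\le\rho\cdot\mathrm{opt}(K)$ for all $K$.*

*Proof.* We prove the second statement. For the first, omit the conditions on columns.

Fix an $m\times n$ tournament $K$ and $\varepsilon\in(0,1)$. Replace every row and every column by $t\ge3$ copies. Label the new rows and columns by independent uniform permutations, and call the result $K^*$. Copying an optimal chain tournament in the same way shows that $\mathrm{opt}(K^*)\le t^2\,\mathrm{opt}(K)$. So some $D^*$ respects $\varphi(K^*)$ and has
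$$d(K^*,D^*)\le\rho\, t^2\,\mathrm{opt}(K).$$

Independently choose one uniformly random copy of each row and each column of $K$. The restriction of $K^*$ to these copies is $K$. Let $D$ be the corresponding restriction of $D^*$. Each cell is chosen with probability $t^{-2}$, so
$$\mathbb E\,d(K,D)\le\rho\cdot\mathrm{opt}(K).$$

If two rows have different counts in $K$, the counts of their copies differ by at least $t$. For large $t$ this exceeds $\rho(\varepsilon^{-3/2}\sqrt{nt}+1)$. Condition on the chosen copies and on the row labels. By Theorem 2, the two copies fail to be ranked strictly by count with probability less than $2\varepsilon$. The same holds for columns.

Hence, with probability at least $1-2\varepsilon(m^2+n^2)$, the tournament $D$ is row-ordered and column-ordered for $K$. Therefore
$$\big(1-2\varepsilon(m^2+n^2)\big)L_2(K)\le\rho\cdot\mathrm{opt}(K).$$
Let $\varepsilon\to0$. ∎

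### 4.3 Compatibility with chain-def

**Proposition 4.** *No operator of finite ratio satisfies **IIM**, **dual** and **chain-def**.*

*Proof.* Suppose one does, and consider $10\times4$ tournaments. By Lemma 5, strictly nested rows are ranked strictly, and so are strictly nested columns. By **chain-def**, $A$ has at most five ranks, since a chain of subsets of $[4]$ has at most five members.

We claim that any two rows $a,a'$ with two wins each are tied. By **IIM** we may choose the other eight rows freely. Use four of them to complete $K(a)$ to a maximal chain of subsets, and the other four to do the same for $K(a')$. Each chain occupies all five ranks, so $a$ and $a'$ both lie in the middle rank.

Now let nine rows equal $\{1,2\}$ and the tenth equal $\{1,3\}$. All rows are tied. The chain tournament defining the rankings therefore has identical rows, so $B$ has at most two ranks. But $K^{-1}(4)\subsetneq K^{-1}(2)\subsetneq K^{-1}(1)$, so $B$ has at least three. ∎

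*Proof of Theorem 1.* In part 1, the upper bound is Proposition 1, and the lower bound follows from Proposition 3 and Lemma 3. In part 2, the upper bound is Proposition 2, and the lower bound follows from Proposition 3 and Lemma 4. Part 3 is Proposition 4. ∎

## 5 Round-Robin Tournaments

Independence was introduced by Rubinstein [11] for *round-robin* tournaments, in which every two players meet once. Here a *rule* assigns a linear order to each such tournament on $[n]$, for every $n$. It satisfies **IIM** if the order of $x$ and $y$ depends only on the matches involving $x$ or $y$. An *upset* is a match won by the lower-ranked player. The *ratio* of a rule compares its number of upsets with the minimum over all linear orders, in the worst case.

Coppersmith, Fleischer and Rudra [4] proved two facts about ordering by number of wins:

- However ties are broken, it has at most five times the minimum number of upsets.
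- For every $\delta>0$ there is a non-transitive tournament on which every such ordering has at least $5-\delta$ times the minimum.

Our method shows that the second fact reflects a limit on all independent rules.

**Theorem 3.** *Every deterministic round-robin rule satisfying **IIM** has ratio at least $5$. Ordering by wins, with ties broken by label, is therefore optimal among such rules.*

The proof is in Appendix A.3.

## 6 Related Work

**On chain editing.** The closest work is [12], which supplies the model, the axioms and the incompatibility of exact chain editing with **IIM**. It gives no approximation bounds. Chain editing is NP-hard [6]. For $\lambda=1$ it is the feedback arc set problem in bipartite tournaments, for which van Zuylen [13] gave a $4$-approximation by linear programming. Proposition 2 obtains a smaller factor in linear time.

**On counting victories.** Rubinstein [11] characterised the points system by anonymity, positive responsiveness and independence; see [7] for generalised tournaments and [12] for the bipartite case. Theorem 2 is an approximate counterpart in which a finite ratio replaces the first two axioms. The idea behind Lemma 1, that counts differ from their ideal values by at most the optimum in total, comes from [4]. The lower bound in [4] concerns the points system alone. Measuring the cost of an axiom by an approximation ratio has precedents in voting, for example [3].

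**On monotone matrices.** Lemma 2 is a weighted, two-dimensional form of the dimension reduction inequality of Dodis et al. [5]. Their constant $2$, used in place of $\kappa$, would give the bound $5$ for $\lambda=1$. Left-justifying rows, as in Lemma 1, is a classical device (see [2]) and is also used in [12]. Sorting combined with isotonic regression is used in statistics to estimate monotone matrices with unknown row and column orders (see [9]). The guarantees there are error rates under random noise. The martingale in the proof of Lemma 6 is Maurey's [10].

## 7 Conclusion

**Summary.** For ordinary chain editing, independence costs a factor of exactly $2$ on one side and exactly $2+\sqrt2$ on both. Counting victories is optimal in the two-sided case, for every $\lambda\ge1$. Adding chain-definability to two-sided independence rules out any finite ratio.

**Limitations and future work.** Our lower bounds concern deterministic operators. A lottery over independent operators can have small expected loss without its members obeying Lemma 5, and we do not know whether randomisation lowers the constants. The results are also worst-case statements over tournaments of all sizes, and do not determine the loss on a typical noisy tournament. Finally, we have not determined the cost of **pos-resp** in the absence of **IIM**.

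## A Proofs

### A.1 Proof of Lemma 2

We first construct the rounding function. For $r\in[0,1]$ write
$$\mu(r)=\max\{\lambda r-\kappa,\ 1-r-\kappa\lambda\}.$$
Since $\kappa>\lambda\ge1$, we have $\mu(r)\le0$.

**Lemma 7.** *There is a non-decreasing function $r:[0,1]\to[0,1]$ such that, for every $\theta$ and with $r=r(\theta)$,*
$$\theta(1-r)+(1-\theta)\mu(r)\le0,\tag{6}$$
$$(1-\theta)\lambda r+\theta\mu(r)\le0.\tag{7}$$

*Proof.* For every real $t$,
$$t(1-\kappa t/\lambda)\le\kappa(1-t)^2.\tag{8}$$
Indeed, the right side minus the left is $\kappa(1+1/\lambda)t^2-(2\kappa+1)t+\kappa$. Its discriminant is $4\kappa+1-4\kappa^2/\lambda$, which is zero by (2).

Let $r_0$ be the real number at which the two expressions defining $\mu$ agree. The first is the larger above $r_0$, and the second below. Put
$$r(\theta)=\begin{cases}\min\{1,\ \kappa\theta/\lambda\},&\theta\ge r_0,\\ \max\{0,\ 1-\kappa\lambda(1-\theta)\},&\theta<r_0.\end{cases}$$
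Both branches are non-decreasing. The first is at least $\theta$ and the second at most $\theta$, so $r$ is non-decreasing.

**Case 1:** $\theta\ge r_0$. Then $r\ge r_0$ and $\mu(r)=\lambda r-\kappa$. The left side of (7) is $\lambda r-\kappa\theta\le0$. If $r=1$, then (6) is immediate. Otherwise $r=\kappa\theta/\lambda$ and $\mu(r)=-\kappa(1-\theta)$, so (6) is (8) with $t=\theta$.

**Case 2:** $\theta<r_0$. Then $r<r_0$ and $\mu(r)=1-r-\kappa\lambda$. Put $t=1-\theta$. The left side of (6) is $1-r-\kappa\lambda t\le0$. If $r=0$, then (7) is immediate. Otherwise $r=1-\kappa\lambda t$, and the left side of (7) is
$$\lambda\big[t(1-\kappa\lambda t)-\kappa(1-t)^2\big].$$
This is at most $0$ by (8), because $\kappa\lambda\ge\kappa/\lambda$. ∎

*Proof of Lemma 2.* Let $Y_1,\dots,Y_s$ be the ranks of $\sqsubseteq$, from lowest to highest, and write $Y_{i,l}=Y_i\cup\dots\cup Y_l$. For $S\subseteq B$ and $b\in Y_j$, define
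$$\theta_S(b)=\min_{i\le j}\ \max_{l\ge j}\ \frac{|S\cap Y_{i,l}|}{|Y_{i,l}|}.$$
This is the standard formula for isotonic regression [1, Chapter 1]. It equals the slope, over the $j$-th interval, of the least concave majorant of the origin and the points $(|Y_{1,l}|,|S\cap Y_{1,l}|)$, $1\le l\le s$. We use three consequences.

- (a) $\theta_S(b)$ is non-decreasing in $S$. This is clear from the formula.
- (b) $b\sqsubseteq b'$ implies $\theta_S(b)\ge\theta_S(b')$. This is concavity.
- (c) Let $J=\{b:\theta_S(b)=\theta\}$, and let $J_1$ be an initial union of the ranks in $J$. Then $|S\cap J|=\theta|J|$ and $|S\cap J_1|\le\theta|J_1|$. This holds because the majorant meets the data at the ends of each maximal linear piece, and lies on or above the data in between.

Choose $\tau$ uniformly from $[0,1)$ and set
$$D=\{(a,b):r(\theta_{H(a)}(b))>\tau\}.$$
Since $H$ respects $\preceq$, so does $D$, by (a). By (b), $D$ respects $\sqsubseteq$. It suffices to show that
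$$\mathbb E\,d(C,D)-\kappa\big(d(G,C)+d(H,C)\big)\le0.\tag{9}$$

Consider a cell whose entries in $C,G,H$ are $c,g,h$, and which belongs to $D$ with probability $r$. Its contribution to the left side of (9) is
$$\begin{cases}1-r-\kappa\lambda(2-g-h),&c=1,\\ \lambda r-\kappa(g+h),&c=0.\end{cases}$$
Whatever the value of $c$, this is at most $1-r$ if $g=h=1$, at most $\lambda r$ if $g=h=0$, and at most $\mu(r)$ if $g\ne h$.

Fix a row $a$ and a level set $J$ of $\theta_{H(a)}$. Let $\theta$ be its value and put $r=r(\theta)$. Split $J$ into $J_1=J\cap G(a)$ and $J_0=J\setminus G(a)$. Because $G$ respects $\sqsubseteq$, the set $J_1$ is an initial union of the ranks in $J$. By (c),
$$|H(a)\cap J_1|\le\theta|J_1|,\qquad|H(a)\cap J_0|\ge\theta|J_0|.$$
Since $\mu(r)\le0$, while $1-r$ and $\lambda r$ are non-negative, the cells of $\{a\}\times J$ contribute at most
$$|J_1|\big(\theta(1-r)+(1-\theta)\mu(r)\big)+|J_0|\big((1-\theta)\lambda r+\theta\mu(r)\big).$$
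This is at most $0$ by Lemma 7. Summing over all rows and level sets proves (9). ∎

### A.2 Proof of Lemma 6

Suppose $\Pr[F(X)\ge F'(Y)]\ge2\varepsilon$. Let $\tau$ be the largest integer with $\Pr[F(X)\ge\tau]\ge\varepsilon$. Then $\Pr[F(X)>\tau]<\varepsilon$, and so
$$\Pr[F'(Y)\le\tau]\ge\Pr[F'(Y)\le F(X)\le\tau]\ge\varepsilon.$$
Let $\mathcal X$ be the family of $k$-sets with $F\ge\tau$, and $\mathcal Y$ the family of $l$-sets with $F'\le\tau$. Each has density at least $\varepsilon$ among the sets of its size.

For a uniformly random ordering $\pi=(\pi_1,\dots,\pi_N)$ of $U$, put
$$\Phi(\pi)=\min_{S\in\mathcal X}\big|S\setminus\{\pi_1,\dots,\pi_k\}\big|.$$
Swapping two entries of $\pi$ changes $\Phi$ by at most $1$. Reveal the entries one at a time. Given $\pi_1,\dots,\pi_{i-1}$, the completions for any two possible values of $\pi_i$ correspond bijectively by a single swap. Each increment of the Doob martingale of $\Phi$ therefore has absolute value at most $1$. The increments are orthogonal, so $\operatorname{Var}\Phi\le N$.

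As $\Pr[\Phi=0]\ge\varepsilon$, it follows that $\varepsilon(\mathbb E\Phi)^2\le N$. The event $\{\pi_1,\dots,\pi_l\}\in\mathcal Y$ has probability at least $\varepsilon$. Since $\Phi\ge0$, this event contains an ordering with
$$\Phi(\pi)\le\mathbb E\Phi/\varepsilon\le\varepsilon^{-3/2}\sqrt N.$$

For this ordering, let $S\in\mathcal X$ attain the minimum and let $S'=\{\pi_1,\dots,\pi_l\}\in\mathcal Y$. Then $|S\setminus S'|\le\varepsilon^{-3/2}\sqrt N$ and $|S'\setminus S|\ge l-k$. By (4), $F(S)<F'(S')$. This contradicts $F(S)\ge\tau\ge F'(S')$. ∎

### A.3 Proof of Theorem 3

Let a rule satisfy **IIM** and have finite ratio $\rho$. Write $x\to y$ if $x$ beats $y$, and $\mathrm{opt}$ for the minimum number of upsets.

**Step 1: nearly nested players.** For $x\ne y$, let $N_+$ be the number of players $z$ with $y\to z\to x$, and $N_-$ the number with $x\to z\to y$. We claim that
$$N_+>\rho(N_-+1)\implies x\prec y.\tag{10}$$

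List the players from the bottom in the following order: those beaten by both $x$ and $y$; then $x$; then the other players beaten by $y$; then $y$; then the rest. By **IIM** we may assume that all matches involving neither $x$ nor $y$ follow this list. The list then has at most $N_-+1$ upsets. An order with $y\prec x$ has an upset on each of the $N_+$ arc-disjoint paths $y\to z\to x$. This proves (10).

**Step 2: scores.** Fix three players $x,y,c$ and the results among them, and let $U$ be the set of other players. For $S\subseteq U$, let $F(S)$ count the sets $Z\subseteq U$ such that $c\prec x$ when $x$ and $c$ beat exactly $S$ and $Z$ within $U$. This is well defined by **IIM**. Define $F'$ likewise with $y$ in place of $x$.

Let $x$ and $y$ beat exactly $S$ and $S'$ within $U$. As in (5), $y\prec x$ implies $F(S)\ge F'(S')$.

Put $j=\lfloor2\rho\rfloor+1$ and $\gamma=j+2\rho$, and suppose $|S'\setminus S|>\gamma(|S\setminus S'|+1)$. Let $Z$ consist of $S$ and $j$ elements of $S'\setminus S$, and let $c$ beat exactly $Z$ within $U$.

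- For the pair $(x,c)$ we have $N_+\ge j>2\rho$ and $N_-\le1$.
- For the pair $(c,y)$ we have $N_+\ge|S'\setminus S|-j>\rho(|S\setminus S'|+2)$ and $N_-\le|S\setminus S'|+1$.

By (10), $x\prec c\prec y$. As in the proof of Theorem 2, this gives $F(S)<F'(S')$. So (4) holds, with $\gamma$ depending only on $\rho$.

**Step 3: enlargement.** Let $W$ be a round-robin tournament on $n\ge3$ players, in which $v$ has $w(v)$ wins. Replace each $v$ by copies $(v,0),\dots,(v,t-1)$. Copies of different players meet as in $W$, and between copies of one player the larger index wins. Then $(v,i)$ has $t\,w(v)+i$ wins, and the new tournament has optimum at most $t^2\,\mathrm{opt}(W)$.

Label its players uniformly at random and apply the rule. Independently choose one uniformly random copy of each player of $W$. Restricting the output to these copies gives a random linear order of $W$. Each match between copies of different players is chosen with probability $t^{-2}$, so this order has at most $\rho\cdot\mathrm{opt}(W)$ upsets in expectation.

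Suppose $w(v)<w(v')$, and let $(v,i)$ and $(v',i')$ be the chosen copies. Their numbers of wins differ by at least $t-i$. This is at least $t^{2/3}$ with probability $1-o(1)$ as $t\to\infty$.

Condition on such a choice of copies. Condition also on the labels $x,y$ of these two copies, and on the label $c$ of the chosen copy of a fixed third player. The remaining labels are still uniform. The sets beaten by $x$ and $y$ within $U$ are therefore uniform subsets, and the second is larger by at least $t^{2/3}-2$, while $|U|\le nt$. By Step 2 and Lemma 6, $x\prec y$ with probability $1-o(1)$.

A union bound shows that the random order of $W$ is an ordering by wins with probability $1-o(1)$. Letting $t\to\infty$, some ordering of $W$ by wins has at most $\rho\cdot\mathrm{opt}(W)$ upsets. Since $W$ was arbitrary, the second result of [4] quoted in Section 5 gives $\rho\ge5$.

Finally, ordering by wins with ties broken by label satisfies **IIM**, and it has ratio at most $5$ by the first result of [4]. ∎
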